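# A Direct Proof of Markov Blanket Invariance Under Manipulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brown and Tsamardinos (2008) gave a graphical condition under which a manipulation leaves unchanged the distribution of a target given its manipulated Markov Blanket. Their proof combines a general invariance theorem with a case analysis of open paths, and later treatments also rely on $d$-separation. We prove the theorem directly from the product formula of the network: (a) sum out the manipulated children of the target and their descendants, and (b) cancel the factors in which the target does not occur. No manipulated factor survives both steps. The proof uses no auxiliary graph, separation criterion, or cited result, and it assumes neither faithfulness nor positivity.

**Keywords:** Causal Bayesian Networks, Markov Blanket, Manipulations, Invariance

## 1. Introduction

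A predictive model fitted to observational data may stop being correct once the system is manipulated. In a Causal Bayesian Network (CBN), the joint distribution is a product with one factor per variable, and a manipulation replaces some of these factors (Pearl, 2000; Spirtes et al., 2000). A prediction is therefore unaffected if it can be computed without the replaced factors. We show that this observation suffices to prove the main theorem of Brown and Tsamardinos (2008).

### 1.1 Theory for Invariant Predictions

Let $G_\emptyset$ be a directed acyclic graph on a finite set of variables $\mathcal V$, observed or not, and let $T\in\mathcal V$ be the target. Parents, children, and descendants always refer to $G_\emptyset$, and $Pa(V)$ is the set of parents of $V$. Lower-case letters stand for values. We use discrete notation; the same proof covers densities, as noted in Appendix A.

#### 1.1.1 Distributions under manipulation

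A CBN $\langle G_\emptyset,P_\emptyset\rangle$ specifies a conditional distribution $P_\emptyset(V\mid Pa(V))$ for each variable. When an external agent $E$ manipulates a set $\mathbf M$, each $V\in\mathbf M$ is instead drawn from a distribution $P_{\mathbf M}(V\mid E)$, possibly a point mass. For a given value of $E$,

$$
P_\emptyset(\mathcal V)=\prod_{V\in\mathcal V}P_\emptyset(V\mid Pa(V)),\qquad
P_{\mathbf M}(\mathcal V)=\prod_{V\notin\mathbf M}P_\emptyset(V\mid Pa(V))\prod_{V\in\mathbf M}P_{\mathbf M}(V\mid E).
\tag{1}
$$

In either product, the factor of $V$ involves no variables of $\mathcal V$ other than $V$ and its parents, and it sums to one over the values of $V$.

The manipulated graph $G_{\mathbf M}$ has $E$ as the only parent of each variable in $\mathbf M$, and otherwise agrees with $G_\emptyset$. The Markov Blanket $MB_{\mathbf M}(T)$ is the set of parents, children, and spouses that $T$ has in $G_{\mathbf M}$. For $T\notin\mathbf M$, it thus consists of the parents of $T$, the unmanipulated children of $T$, and the other parents of those children.

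#### 1.1.2 Predictions from the manipulated Markov Blanket

We can now state the result. Its complete proof is in Appendix A.

**Theorem 1** (Brown and Tsamardinos, 2008) *Let $\langle G_{\mathbf M},P_{\mathbf M}\rangle$ arise from the CBN $\langle G_\emptyset,P_\emptyset\rangle$ by manipulating a set $\mathbf M$ with $T\notin\mathbf M$. If no manipulated child of $T$ has a descendant in $MB_{\mathbf M}(T)$, then*

$$P_{\mathbf M}(T\mid MB_{\mathbf M}(T))=P_\emptyset(T\mid MB_{\mathbf M}(T)).$$

As usual, the equality is asserted wherever both sides are defined. The proof gives a single formula that equals each side wherever that side is defined.

The original proof adds $E$ to $G_\emptyset$ and invokes a theorem of Spirtes et al. (2000), which reduces the equality to the $d$-separation of $E$ from $T$ given $MB_{\mathbf M}(T)$. It then rules out four kinds of open path: one entering $T$ through a parent, and three entering through a child, distinguished by the last collider. Tillman and Spirtes (2010) give related conditions under which manipulations do not affect predictions.

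A second route uses the *stable blanket* of Pfister et al. (2021, Definition 3.4 and Theorem 3.5), which coincides with $MB_{\mathbf M}(T)$ under the condition of Theorem 1. Its invariance is again obtained from a $d$-separation and the global Markov property (see also Kühne et al., 2026, Section 3.2). Xiang (2026) extends that approach to hidden variables and cycles through $m$- and $\sigma$-separation.

## 2. General Steps of the Proof

The proof applies two classical operations to each product in (1). Our contribution is only the observation that they yield Theorem 1 by themselves. Here we give their origins and illustrate them on the network with $\mathbf M=\{X,S\}$ and

$$
\begin{aligned}
P_\emptyset&=p(z)\,p(x\mid z)\,p(t\mid x)\,p(c\mid t)\,p(s\mid t)\,p(w\mid s,c),\\
P_{\mathbf M}&=p(z)\,q(x)\,p(t\mid x)\,p(c\mid t)\,q(s)\,p(w\mid s,c).
\end{aligned}
$$

In this network $MB_{\mathbf M}(T)=\{X,C\}$.

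### 2.1 Summing Out the Manipulated Children

A childless variable occurs only in its own factor, so summing over it deletes that factor. This is the removal of barren nodes (Shachter, 1986). We apply it repeatedly to the set $\mathbf D$ of manipulated children of $T$ and their descendants, which is also the set that Pfister et al. (2021) exclude when defining the stable blanket. In the example $\mathbf D=\{S,W\}$, and summing over $w$ and then $s$ deletes the last two factors of each product.

### 2.2 Cancelling the Remaining Manipulations

The manipulated factors that remain do not involve $T$, so they cancel when we normalize over $T$. This is the calculation behind the formula of Pearl (1987) for a variable given its Markov Blanket. It also underlies the invariance of conditional distributions under reweighting of the predictors (Shimodaira, 2000; Guan et al., 2026, Proposition 1). In the example, summing over $z$ leaves

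$$
P_\emptyset(t,x,c)=p(t\mid x)\,p(c\mid t)\cdot\sum_z p(z)\,p(x\mid z),\qquad
P_{\mathbf M}(t,x,c)=p(t\mid x)\,p(c\mid t)\cdot q(x).
$$

Both conditional distributions of $T$ are therefore proportional to $p(t\mid x)\,p(c\mid t)$.

## 3. Results

### 3.1 What Becomes Simpler

The derivations of Theorem 1 that we know of have two parts: a graphical argument establishing a $d$-separation, and a general theorem converting it into a statement about probabilities. However much the first part is shortened, the second remains.

The standard proof that $d$-separation implies independence (Lauritzen et al., 1990) sums out the variables outside an ancestral set, shows that $d$-separation is equivalent to separation in a moral graph, and splits the remaining product accordingly. Proofs of general invariance criteria split the product in a similar way, starting from an assumed $d$-separation (e.g., Mascaro and Castelletti, 2023).

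Thus the earlier derivations already contain a summation and a splitting of the product, inside the results they cite. Our proof consists of these two operations alone. The splitting is immediate, since we only ask whether a factor involves $T$. Both the path analysis and the theory connecting paths to probabilities are eliminated.

### 3.2 What Else Follows

The proof uses only two properties of $MB_{\mathbf M}(T)$: it is disjoint from $\mathbf D$, and it contains the variables other than $T$ that occur in the function $f$ of equation (2). The stable blanket consists of the parents of $T$, the children of $T$ outside $\mathbf D$, and the other parents of those children. It always has both properties, so the same proof recovers its known invariance even when the condition of Theorem 1 fails. The proof also allows the new factor of a manipulated variable to depend on that variable's original parents.

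### 3.3 What Needs Care

Brown and Tsamardinos introduce a Markov Blanket as a minimal set $\mathbf B$ with $P(T\mid\mathcal V\setminus\{T\})=P(T\mid\mathbf B)$. They then identify it with the graphical set of Section 1.1.1, which is the one used in their proof and in ours. The distinction matters in degenerate cases. If the network is $X\to T$ and $X$ is set to a constant, then the minimal set under $P_{\mathbf M}$ is empty, although $P_{\mathbf M}(T)$ need not equal $P_\emptyset(T)$.

When the manipulations give every value positive probability, our calculation covers the distributional definition as well. Suppose that $\mathbf B$ is contained in $\mathbf R=\mathcal V\setminus(\mathbf D\cup\{T\})$ and that $P_{\mathbf M}(T\mid\mathcal V\setminus\{T\})=P_{\mathbf M}(T\mid\mathbf B)$. If $P_\emptyset(\mathbf r)>0$, then $P_{\mathbf M}(\mathbf r)>0$ by (1). Normalizing equation (2), which requires only $T\notin\mathbf M$, gives

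$$P_\emptyset(t\mid\mathbf r)=P_{\mathbf M}(t\mid\mathbf r)=P_{\mathbf M}(t\mid\mathbf b).$$

Averaging with weights $P_\emptyset(\mathbf r\mid\mathbf b)$ yields $P_\emptyset(t\mid\mathbf b)=P_{\mathbf M}(t\mid\mathbf b)$.

## 4. Lessons and Conclusions

Under the condition of Theorem 1, each manipulated factor disappears for one of two reasons. If it belongs to a child of the target, it sums to one. Otherwise it does not involve the target and cannot affect the normalized result. The sole purpose of the condition is to let the first kind of factor be summed out without losing a variable of the blanket.

## Appendix A.

**Theorem 1** *Let $\langle G_{\mathbf M},P_{\mathbf M}\rangle$ arise from the CBN $\langle G_\emptyset,P_\emptyset\rangle$ by manipulating a set $\mathbf M$ with $T\notin\mathbf M$. If no manipulated child of $T$ has a descendant in $MB_{\mathbf M}(T)$, then*

$$P_{\mathbf M}(T\mid MB_{\mathbf M}(T))=P_\emptyset(T\mid MB_{\mathbf M}(T)).$$

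**Proof**

Put $\mathbf B=MB_{\mathbf M}(T)$, and let $\mathbf D$ consist of the manipulated children of $T$ and their descendants. By acyclicity and the hypothesis, $\mathbf D$ is disjoint from $\{T\}\cup\mathbf B$. (A manipulated child could itself lie in $\mathbf B$ only as a spouse, and it would then have a child in $\mathbf B$.)

Let $P$ be either product in (1). Sum out the variables of $\mathbf D$, children before parents. Since $\mathbf D$ contains the children of its members, each variable occurs only in its own factor when its turn comes, and that factor sums to one. What remains is

$$P(\mathcal V\setminus\mathbf D)=f\cdot h,\tag{2}$$

where $f$ is the product of the factors of $T$ and of its children outside $\mathbf D$, and $h$ is the product of the other remaining factors. Thus $h$ does not involve $T$. Neither $T$ nor those children are manipulated, so $f$ involves only $T$ and $\mathbf B$ and is the same for both choices of $P$.

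Summing (2) over its variables outside $\{T\}\cup\mathbf B$ affects only $h$, and gives $P(t,\mathbf b)=f(t,\mathbf b)\,g(\mathbf b)$ for some function $g$. Hence, whenever $P(\mathbf b)>0$,

$$P(t\mid\mathbf b)=\frac{f(t,\mathbf b)}{\sum_{t'}f(t',\mathbf b)}.\tag{3}$$

The right-hand side is the same for $P_\emptyset$ and $P_{\mathbf M}$. ■

*Continuous and mixed variables.* Read the factors as densities and the sums as integrals, whose order is immaterial because the integrands are nonnegative. A manipulated variable may have different reference measures in the two networks, so it may be set to a constant. Formula (3) holds whenever the density of $\mathbf b$ is positive and finite, which is almost surely the case under $P$. It is therefore a common version of the two conditional densities.

*A random agent.* Let $k(t\mid\mathbf b)$ be the right-hand side of (3), extended by any fixed distribution where it is undefined. It does not depend on the value of $E$, and the identity $P(t,\mathbf b)=k(t\mid\mathbf b)P(\mathbf b)$ is linear in $P$. The theorem therefore also holds after averaging over $E$, which covers correlated manipulations.
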